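# Exact Blind Deconvolution on Unknown Graphs: Õ(N^{5/3}) Signals Suffice for Filters with a Spread Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse signals diffuse over an undirected graph with $N$ nodes through an unknown invertible filter, whose frequency response may change sign arbitrarily. For noiseless outputs and Bernoulli-Gaussian inputs of any fixed density, we give a polynomial-time algorithm that recovers the inputs exactly, up to permutation and scaling of the nodes. If the available eigenbasis mixes each true eigenvector with $O(b)$ neighbors, up to a small constant error in operator norm, then $O(Nb^2\log^4N)$ signals suffice. If the graph is unknown and the magnitudes of the frequency response have bounded density at relative scale $N^{-2/3}$, then $O(N^{5/3}\log^4N)$ signals suffice. This is below the $N^2$ barrier of independent component analysis. Neither result restricts the eigenvectors or the condition number. For almost every eigenbasis, a nonconstant response leaves only a global scale undetermined. We also prove lower bounds for low-degree polynomial estimators that match both sample sizes up to an arbitrarily small power of $N$, the first in the range $b\le N^{1/3}$.

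## I. Introduction

Let $S=V\Lambda V^\top$ be the symmetric shift operator of an undirected graph on $N$ nodes, such as its adjacency matrix. A graph filter is a matrix $H=V\operatorname{diag}(h)V^\top$, and $h$ is its frequency response. In blind deconvolution one observes $P$ signals $Y=HX\in\mathbb R^{N\times P}$ and seeks both the filter and the sparse sources $X$ [2]. Convex methods for this task use the eigenbasis $V$, which is seldom known exactly.

Ye and Mateos [1] asked what happens when only a perturbed basis $V_p$ is available. Their motivating case is an unknown graph, with $V_p$ taken from the sample covariance of $Y$. This paper studies how inaccurate $V_p$ can be if recovery is to remain exact, and how many signals are needed when there is no graph information at all.

**Related work.** The linear program of [3] is exact when $V$ is known and the inverse frequency response is close to a constant. Under that condition, [1] bounds its error for small $V-V_p$. The denoising algorithms of [1], [4] are nonconvex and have no exact recovery guarantee. Filters that change sign add a further obstacle: even the exact covariance $H^2$ leaves at least $2^N$ candidates [5].

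One can also ignore the graph and use dictionary learning or independent component analysis (ICA). The method of [6] needs density $O(N^{-1/2})$. At constant density, [7] needs polynomially many samples and [8] needs $\tilde O(N^3)$. To our knowledge, the best published polynomial-time guarantee is the order $N^2$ of Auddy and Yuan [9], who also give low-degree evidence that general ICA can do no better. Recent work reduces the sample size by observing several environments with different source variances [10]. We have a single environment, and exploit the symmetry of $H$ instead.

**Contributions.** We work with noiseless Bernoulli-Gaussian data of fixed density. Section III gives exact recovery for every invertible filter from $\tilde O(Nb^2)$ signals when the eigenbasis error has bandwidth $b$. It also shows that, for a spread spectrum, the sample covariance supplies such a basis, so that $\tilde O(N^{5/3})$ signals suffice without the graph. Section IV describes the algorithm, whose main new step is a semidefinite program over banded matrices. Section V gives the low-degree lower bounds. Proofs are in the Supplementary Material.

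Several ideas are borrowed. Rounding by spectral clipping and Gaussian contraction follows [8], [11], and the final linear program follows [6], [7]. Overlaps between sample and population eigenvectors were described asymptotically in [12], and our finite-sample bound uses relative perturbation theory in the spirit of [13]. The lower bound adapts the cumulant method of Schramm and Wein [14].

## II. Preliminaries and Problem Statement

**Signal model.** We use the input model of [1], [3].

**Definition 1 (Bernoulli-Gaussian inputs).** The entries of $X$ are $\Omega_{ip}\gamma_{ip}/\sqrt\theta$, where the variables $\Omega_{ip}\sim\text{Bernoulli}(\theta)$ and $\gamma_{ip}\sim\text{Normal}(0,1)$ are all independent.

The density $\theta\in(0,1)$ is fixed and known. Constants $C,c>0$ depend only on $\theta$ unless stated otherwise, and $N$ is large enough in terms of them. We write $\|\cdot\|$ for the Euclidean and operator norms. "Polynomial time" counts real arithmetic operations, eigendecompositions, and calls to linear and semidefinite programs of polynomial size. The exponent may depend on $\theta$.

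**Definition 2 (Banded perturbation).** An orthogonal matrix $V_p$ is *$(b,\varepsilon)$-close* to $V$ if $\|V_p^\top V-W\|\le\varepsilon$ for some $W$ with $W_{kl}=0$ whenever $|k-l|\ge b$.

**Definition 3 (Spread spectrum).** Let $\eta=N^{-2/3}$ and $\rho\ge1$. A response $h$ is *$\rho$-spread* if, for every $t>0$, at most $\rho N^{1/3}$ of the numbers $|h_k|$ lie in $[t,te^{\eta})$.

**Problem statement.** Given $Y=HX$ with $H$ invertible, we seek a matrix $\hat G$ equal to $H^{-1}$ up to permutation and nonzero scaling of its rows. Then $\hat GY$ equals $X$ up to the same operations. We call this *exact recovery*.

**Remark 1 (Banded perturbations can be large).** The case $b=1$ includes every $V_p$ with $\|V-V_p\|\le\varepsilon$. For larger $b$, let $V_p^\top V$ be block diagonal with normalized $b\times b$ Hadamard blocks. Then $V_p$ is $(b,0)$-close to $V$, although no column of $V_p$ has correlation above $b^{-1/2}$ with any column of $V$.

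## III. Exact Recovery Under Large Graph Perturbations

Our first result trades accuracy of the eigenbasis for additional signals.

**Theorem 1 (Perturbed eigenbasis).** *There are $\varepsilon,C>0$, depending only on $\theta$, with the following property. Let $H=V\operatorname{diag}(h)V^\top$ be any invertible symmetric matrix, and let $X$ follow Definition 1. Let $V_p$ be $(b,\varepsilon)$-close to $V$ and independent of $X$. If*
$$P\ge CNb^2\log^4N,$$
*then Algorithm 1, given $(Y,V_p,b)$, achieves exact recovery in polynomial time with probability at least $1-1/N$.*

Compared with [1], the error is zero, the filter is arbitrary, and $\|V-V_p\|_F$ may be of order $\sqrt N$. The price is a sample size of at least $N$. Our main result dispenses with $V_p$.

**Theorem 2 (Unknown graph).** *Let $H$ be any invertible symmetric matrix with $\rho$-spread eigenvalues, and let $X$ follow Definition 1. If*
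$$P\ge C\rho^2N^{5/3}\log^4N,$$
*then exact recovery from $(Y,\rho)$ alone is possible in polynomial time with probability at least $1-1/N$.*

The exponent balances two costs. Up to logarithms, the sample covariance of $P$ signals gives a basis of bandwidth $b\approx N^2/P$, while Theorem 1 needs $P\approx Nb^2$. These meet at $b=N^{1/3}$. A direct use of the Davis–Kahan theorem would give only $b\approx N\sqrt{N/P}$, which leads back to $P\approx N^2$.

For example, let $S$ be the adjacency matrix of an Erdős–Rényi graph with fixed edge probability. With probability tending to one, every interval of length $N^{-2/3}$ contains $O(N^{1/3})$ eigenvalues of $S/\sqrt N$, and all but one of these eigenvalues are bounded [15]. Hence every invertible filter $S-\mu\sqrt N I$ with bounded $\mu$ has $\rho=O(1)$. An all-pass filter, in contrast, has $\rho=N^{2/3}$, and Theorem 2 gives no gain for it.

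Symmetry also identifies the source nodes in the generic case. The matrix $\Gamma$ below is known in control theory as the relative gain array [16].

**Proposition 1 (Node labels).** *Let $\Gamma=H\circ H^{-1}$ be the entrywise product. Suppose that no two rows of $\Gamma$ are rearrangements of each other, and that the off-diagonal support of $H^{-1}$ is a connected graph. Then $\hat G$ determines $H$ and $X$ up to one common scale, in polynomial time. For $N\ge3$ and any nonconstant $h$ without zeros, both conditions hold for Haar-almost every $V$.*

## IV. Blind Deconvolution Algorithm

Set $m=\lceil CNb^2\log^3N\rceil$. We reserve a batch $Y_0$ of $m$ signals and form $\hat C=Y_0Y_0^\top/m$. Each signal $y$ is replaced by
$$u=V_p^\top\hat C^{-1/2}y=Ax,\qquad A:=V_p^\top\hat C^{-1/2}H .$$
Let $U_0$ be the transformed batch $Y_0$. The algorithm builds a list of vectors proportional to rows of $A^{-1}$. In each round, $\Pi$ is the orthogonal projector onto the complement of the listed vectors, $n$ is its rank, and $\Pi_2=\Pi\otimes\Pi$.

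**Moment denoising.** From $m$ fresh pairs $(u_p,u_p')$ we form
$$q_p=\tfrac1{\sqrt2}\,\Pi_2(u_p\otimes u_p-u_p'\otimes u_p').$$
Let $\Phi\in\mathbb R^{N^2\times N}$ have the orthonormal columns $V_p^\top e_i\otimes V_p^\top e_i$. Let $\mathcal Z$ be the space of $N^2\times N^2$ matrices with $Z_{kl,k'l'}=0$ unless $|k-k'|<2b$ and $|l-l'|<2b$. We optimize over distributions of $Z\in\mathcal Z$, whose expectation we write as $\tilde{\mathbb E}$:
$$
\begin{aligned}
\max\quad&\frac1m\sum_pq_p^\top Mq_p,\qquad M:=\tilde{\mathbb E}\,\Pi_2Z\Phi\Phi^\top Z^\top\Pi_2,\\
\text{s. to}\quad&\tilde{\mathbb E}\,ZZ^\top\preceq I,\qquad \tilde{\mathbb E}\|Z\Phi\|_F^2\le N,\qquad \operatorname{tr}M\le n .
\end{aligned}\tag{1}
$$
Everything here is linear in the second-moment matrix of $Z$, so (1) is a semidefinite program.

**Rounding.** For an $N\times N$ matrix $\Psi$, let $\mathcal M(\Psi)$ be the symmetric part of the matrix whose vectorization is $M\operatorname{vec}(\Psi)$. Take $\Psi$ with independent standard Gaussian entries. Let $Q$ be the spectral projector of $\mathbb E[\mathcal M(\Psi)^2]$ for the interval $[0,4]$. A *candidate* is a top unit eigenvector $\hat a$ of $Q\mathcal M(\Psi)Q$.

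**Exact deconvolution.** For each candidate we solve
$$\min_w\|U_0^\top w\|_1\quad\text{s. to}\quad\hat a^\top w=1.\tag{2}$$
The solution is accepted if $U_0^\top w$ has at most $(\theta+\theta(1-\theta)/2)m$ nonzero entries.

> **Algorithm 1.**
> 1. Transform the signals and start with an empty list.
> 2. Repeat $\lfloor\log_2N\rfloor+1$ times, stopping if the list has $N$ vectors:
>    - Solve (1) on $2m$ fresh signals.
>    - Draw $\lceil N^{1+1/\varepsilon}\rceil$ candidates and solve (2) for each.
>    - List each accepted solution that is not parallel to a listed vector.
> 3. Return the matrix $\hat G$ with rows $w^\top V_p^\top\hat C^{-1/2}$, for $w$ in the list.

For Theorem 2, we obtain $V_p$ by diagonalizing the sample covariance of a separate batch, with the eigenvalues sorted.

## V. Computational Limits

Let $b$ be an even divisor of $N$, and let $B=N/b$. Draw independent Haar matrices $V_p\in O(N)$ and $Q_1,\dots,Q_B\in O(b)$. For fixed $\lambda_1,\dots,\lambda_B>0$, set
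$$J_\alpha=Q_\alpha\operatorname{diag}(I_{b/2},-I_{b/2})Q_\alpha^\top,\qquad J=\bigoplus_\alpha J_\alpha,\qquad H=V_p\Big(\bigoplus_\alpha\lambda_\alpha J_\alpha\Big)V_p^\top.\tag{3}$$
The basis $V_p$ is $(b,0)$-close to an eigenbasis of $H$. The estimator is given $V_p$ and the $\lambda_\alpha$, so $J$ is the only unknown part of the filter.

**Theorem 3 (Low-degree lower bound).** *For each $\delta\in(0,1)$ there is $c=c(\delta,\theta)>0$ such that the following holds for large $N$. Consider model (3) and Definition 1, with $b\le N^{1/3}$ and $P\le N^{1-\delta}b^2$. Let $\psi(J)$ be any function with mean zero and variance one. With probability at least $1-N^{-c}$ over $V_p$, every polynomial $f$ of degree at most $N^c$ satisfies*
$$\big|\mathbb E[\psi(J)f(Y)\mid V_p]\big|\le N^{-c}\,\mathbb E[f(Y)^2\mid V_p]^{1/2}.$$

In the same model, Theorem 1 and Proposition 1 recover $J$ up to sign from $\tilde O(Nb^2)$ signals. Taking $N=b^3$ and $\lambda_\alpha=e^{\alpha\eta}$ gives a $1$-spread filter with condition number at most $e$. Low-degree polynomials fail on it with $N^{5/3-\delta}$ signals, even when $H^2$ is known. In this sense the exponent of Theorem 2 is optimal for its class. This is evidence of computational hardness, and does not exclude every polynomial-time algorithm.

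## VI. Concluding Remarks

For noiseless Bernoulli-Gaussian inputs, an eigenbasis permits exact deconvolution even when its individual vectors are wrong, provided that it locates each eigenvector within a band. For a spread spectrum, the data supply such a basis well before the quadratic sample size of general ICA.

Algorithm 1 has a large polynomial running time and has not been tested numerically. Our hard instances have eigenvalues of multiplicity $b/2$, and we have not proved a lower bound for any particular random graph model. That question, noisy observations, and practical solvers remain open.

## Supplementary Material

Write $L=\log N$ and $R=V\operatorname{diag}(\operatorname{sign}h)V^\top$. We may assume $b\le N$. "With high probability" means with probability at least $1-N^{-10}$, and we use fewer than $N^2$ such events. The entries of $X$ are subgaussian, with variance one and excess kurtosis $\kappa=3/\theta-3>0$. We need three standard facts.

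**(F1)** [17, §9.2] Let $E=m^{-1}\sum_{p\le m}x_px_p^\top-I$. For fixed $T\succeq0$, put $\tau=\operatorname{tr}T+L\|T\|$. With high probability, $\|T^{1/2}ET^{1/2}\|\le C(\sqrt{\|T\|\tau/m}+\tau/m)$.

**(F2)** [18] Consider $m$ i.i.d. positive semidefinite matrices of dimension at most $N^4$, each of norm at most $K$, whose mean has norm at most $C$. With high probability their average is within $C(\sqrt{KL/m}+KL/m)$ of its mean. Also, a centered symmetric Gaussian matrix $\Psi\in\mathbb R^{N\times N}$ with $\mathbb E\Psi^2\preceq4I$ has norm at most $C\sqrt L$ with probability at least $1/2$.

**(F3)** [19] For any reals $s_k,t_l$, entrywise multiplication by $\mathbf 1\{t_l>s_k\}$ increases the norm of an $N\times N$ matrix by a factor of at most $CL$.

### Proof of Theorem 1

The first lemma shows that whitening recovers the sign of the filter at any condition number; compare [20].

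**Lemma 1.** *If $\hat C=H(I+E)H$ with $E$ symmetric and $\|E\|\le1/2$, then $\|\hat C^{-1/2}H-R\|\le CL\|E\|$.*

*Proof.* Put $G=\hat C^{-1/2}|H|$. Then $G^\top G=R(I+E)^{-1}R$, so $F:=G-G^{-\top}=-GRER$ has norm at most $2\|E\|$.

Write $\hat C=\hat V\operatorname{diag}(e^{2\hat a_k})\hat V^\top$, $a_l=\log|h_l|$, and $t_{kl}=a_l-\hat a_k$. Then
$$(\hat V^\top FV)_{kl}=2\sinh(t_{kl})(\hat V^\top V)_{kl},\qquad(\hat V^\top(G-I)V)_{kl}=(e^{t_{kl}}-1)(\hat V^\top V)_{kl}.\tag{4}$$
The second matrix is the first multiplied entrywise by $e^{t_{kl}}/(1+e^{t_{kl}})$. This factor equals $\mathbb P(\xi<t_{kl})$ for a logistic variable $\xi$. Averaging (F3) over $\xi$ gives $\|G-I\|\le CL\|F\|$. Finally, $\hat C^{-1/2}H=GR$. ∎

**Lemma 2.** *There is $\varepsilon_1>0$, depending only on $\theta$, such that the inputs $X_0$ of a batch of size $m\ge CN$ satisfy the following with high probability.*

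*(a) For every $z\ne0$, the vector $X_0^\top z$ has at most $(\theta+\theta(1-\theta)/2)m$ nonzero entries if and only if $z$ has exactly one nonzero entry.*

*(b) Whenever $\|d-e_i\|\le\varepsilon_1$, the unique minimizer of $\|X_0^\top z\|_1$ subject to $d^\top z=1$ is $e_i/d_i$.*

*Proof.* (a) The probability that $z^\top x\ne0$ is $\theta$ if $z$ has one nonzero entry, and at least $\theta+\theta(1-\theta)$ otherwise. Linear hyperplanes have VC dimension at most $N$. The empirical frequencies are therefore uniformly within $C\sqrt{N/m}$ of these probabilities [17, §8.3].

(b) Write $z=z_ie_i+v$ with $v_i=0$, and choose $s\in\{\pm1\}$ with $sz_i=|z_i|$. The constraint gives $|z_i|\ge1/d_i-2\varepsilon_1\|v\|$. Every sample satisfies
$$|z^\top x|\ge|z_i||x_i|+\big[\mathbf 1\{x_i=0\}|v^\top x|+s\operatorname{sign}(x_i)v^\top x\big].$$
The bracket has mean $(1-\theta)\mathbb E|v^\top x|\ge c\|v\|$, by comparison of second and fourth moments. Its increments in $v$ are subgaussian. Dudley's tail bound [17, Thm. 8.1.6] shows that its empirical mean is within $C\sqrt{N/m}\|v\|$ of its expectation, uniformly in $v,i,s$.

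The empirical mean of $|x_i|$ is at most $2$. Hence
$$\|X_0^\top z\|_1\ge\|X_0^\top e_i/d_i\|_1+m(c/2-4\varepsilon_1)\|v\|,$$
which proves (b) for small $\varepsilon_1$. ∎

We now analyze one round. Constants in bounds of the form $C\varepsilon$ or $C\sqrt\varepsilon$ do not depend on $\varepsilon$, and we take $m\ge C\varepsilon^{-2}Nb^2L^3$. By (F1) and Lemma 1, $A$ is within $\varepsilon$ of the orthogonal matrix $V_p^\top R$. With $W$ from Definition 2, set
$$T=(1+\varepsilon)^{-2}W\operatorname{diag}(\operatorname{sign}h)W^\top,\qquad\tilde A=TV_p^\top.$$
Then $\|T\|\le1$, $T\otimes T\in\mathcal Z$, and $\|\tilde A-A\|\le C\varepsilon$.

Condition on $Y_0$ and on all earlier rounds. By Lemma 2(a), the listed vectors are multiples of distinct rows of $A^{-1}$. Let $\mathcal J$ be the set of the $n$ missing indices. The range of $\Pi$ is spanned by the columns $A_{\mathcal J}$.

Let $o_j$, $j\in\mathcal J$, be the orthonormal columns of the polar factor of $A_{\mathcal J}$. Let $O$ be the $N\times N$ matrix with these columns and zeros elsewhere. Since $\|A^\top A-I\|\le3\varepsilon$,
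$$\|\Pi A-O\|+\|\Pi\tilde A-O\|\le C\varepsilon.\tag{5}$$
Define the rank-$n$ projector $\mathcal T=\sum_{j\in\mathcal J}(o_j\otimes o_j)(o_j\otimes o_j)^\top$.

**Lemma 3.** *With high probability, every solution of (1) satisfies $\|M-\mathcal T\|_F^2\le C\varepsilon n$.*

*Proof.* The covariance of $x\otimes x$ is $I+\mathrm{Sw}+\kappa\sum_i(e_i\otimes e_i)(e_i\otimes e_i)^\top$, where $\mathrm{Sw}$ swaps the tensor factors. By (5),
$$\Sigma:=\mathbb E\,qq^\top=\Pi_2(I+\mathrm{Sw}+E')\Pi_2+\kappa\mathcal T,\qquad\|E'\|\le C\varepsilon.\tag{6}$$

*Sampling error.* Let $z_{kl}$ be row $(k,l)$ of $Z$, and define the quadratic form
$$\mathcal N(Z)=\|Z\Phi\|_F^2+\frac N{n^2}\sum_{k,l}\Pi_{kk}\Pi_{ll}\|z_{kl}\|^2.$$
Every feasible distribution has $\tilde{\mathbb E}\|z_{kl}\|^2\le1$, and so $\tilde{\mathbb E}\,\mathcal N(Z)\le2N$.

The variable $(\Pi u)_k$ is subgaussian with parameter at most $C\sqrt{\Pi_{kk}}$. Outside an event of probability $N^{-30}$, we therefore have $q_{kl}^2\le CL^2\Pi_{kk}\Pi_{ll}$ for all $k,l$. Each column of $Z$ has at most $16b^2$ nonzero entries. Cauchy–Schwarz gives
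$$\|q^\top Z\Phi\|^2\le\|q^\top Z\|^2\le16b^2\sum_{k,l}q_{kl}^2\|z_{kl}\|^2\le\frac{Cb^2L^2n^2}{N}\,\mathcal N(Z).$$
Also, $\mathbb E\|q^\top Z\Phi\|^2\le C\mathcal N(Z)$ by (6).

Regard $Z\mapsto\|q_p^\top Z\Phi\|^2$ as positive semidefinite operators on $\mathcal Z/\ker\mathcal N$, with squared norm $\mathcal N$. Set each to zero on its exceptional event. This changes their mean by at most $CN^{-13}$ and, with high probability, changes none of the samples. By (F2), the average differs from the mean by at most
$$C\Big(\sqrt{\frac{b^2L^3n^2}{Nm}}+\frac{b^2L^3n^2}{Nm}+N^{-13}\Big)\le\frac{\varepsilon n}N.$$
Thus the objective of (1) is within $2\varepsilon n$ of $\langle\Sigma,M\rangle$ on the whole feasible set.

*Comparison.* The point mass at $Z=T\otimes T$ is feasible. Indeed, $Z$ is a contraction, $Z\Phi$ has columns $\tilde Ae_i\otimes\tilde Ae_i$, and
$$\operatorname{tr}M=\sum_i\|\Pi\tilde Ae_i\|^4\le\|\Pi\tilde A\|_F^2\le n.$$
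By (5) and (6), this point has $\langle\Sigma,M\rangle\ge(2+\kappa-C\varepsilon)n$. Every feasible point has $\langle\Sigma,M\rangle\le(2+C\varepsilon)n+\kappa\langle\mathcal T,M\rangle$.

An optimal point therefore satisfies $\langle\mathcal T,M\rangle\ge(1-C\varepsilon)n$. Since $0\preceq M\preceq I$,
$$\|M-\mathcal T\|_F^2\le\operatorname{tr}M+n-2\langle\mathcal T,M\rangle\le C\varepsilon n.\qquad∎$$

It remains to analyze the rounding. Write
$$\mathcal M(\Psi)=\sum_{j\in\mathcal J}(o_j^\top\Psi o_j)\,o_jo_j^\top+\mathcal E(\Psi).$$
By Lemma 3, the linear map $\mathcal E$ has squared Hilbert–Schmidt norm at most $C\varepsilon n$. We have $\mathbb E\mathcal M(\Psi)^2\preceq2I+2\mathbb E\mathcal E(\Psi)^2$, and the last term has trace at most $C\varepsilon n$. Hence $\operatorname{rank}(I-Q)\le C\varepsilon n$, and
$$\sum_{j\in\mathcal J}\Big(\|(I-Q)o_j\|^2+\|\mathcal E(o_jo_j^\top)\|_F^2\Big)\le C\varepsilon n.$$
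At least half of the indices $j\in\mathcal J$ thus satisfy $\|Q\mathcal M(o_jo_j^\top)Q-o_jo_j^\top\|\le C\sqrt\varepsilon$.

Fix such a $j$. Write $\Psi=g\,o_jo_j^\top+\Psi'$, where $g$ is standard Gaussian and independent of $\Psi'$. The choice of $Q$ gives $\mathbb E(Q\mathcal M(\Psi')Q)^2\preceq4I$. By (F2) and independence, the event
$$g\ge\sqrt{L/\varepsilon},\qquad\|Q\mathcal M(\Psi')Q\|\le C\sqrt L$$
has probability at least $N^{-1/\varepsilon}$.

On this event, $g^{-1}Q\mathcal M(\Psi)Q$ is within $C\sqrt\varepsilon$ of $o_jo_j^\top$. So $\hat a$ is within $C\sqrt\varepsilon$ of $\pm o_j$, and $A^{-1}\hat a$ is within $C\sqrt\varepsilon$ of $\pm e_j$. Choose $\varepsilon$ with $C\sqrt\varepsilon\le\varepsilon_1$. Under the substitution $z=A^\top w$, Lemma 2 shows that (2) returns a multiple of row $j$ of $A^{-1}$, and that it is accepted.

All candidates of the round miss this row with probability at most $e^{-N}$. Each round therefore at least halves $n$. The algorithm finishes after using $O(mL)=O(Nb^2L^4)$ signals. ∎

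### Proof of Theorem 2

Let $\hat C=H(I+E)H$ be the sample covariance of a separate batch of $m=\lceil C\varepsilon^{-2}\rho NL/\eta\rceil$ signals. Use the notation of Lemma 1, with both $(a_l)$ and $(\hat a_k)$ sorted. We show that $\hat V$ is $(\lceil4\rho N^{1/3}\rceil,\varepsilon)$-close to $V$. Theorem 1 then applies to the remaining signals.

For $s=2^j\eta$ with $j\ge0$, call the intervals $[rs,(r+1)s)$, $r\in\mathbb Z$, *cells of scale $s$*. Let $\mathcal I,\mathcal I'$ be cells of scale $s$ whose indices differ by $2$ or $3$. Let $\hat\Pi$ project onto the columns of $\hat V$ with $\hat a_k\in\mathcal I$. Let $\Pi'$ project onto the columns of $V$ with $a_l\in\mathcal I'$. We claim that
$$\|\hat\Pi\Pi'\|\le C\varepsilon_s,\qquad\varepsilon_s:=\sqrt{\rho NL/(sm)}.\tag{7}$$

*Large scales, $s>1$.* On this block, $t_{kl}$ has constant sign and $|t_{kl}|\ge s$. Expand $1/(2\sinh|t|)=\sum_{r\ge0}e^{-(2r+1)|t|}$. Each term is a function of $k$ times a function of $l$, and is at most $e^{-(2r+1)s}$. By (4), $\|\hat\Pi\Pi'\|\le\|F\|/(2\sinh s)$. Since (F1) gives $\|F\|\le C\sqrt{N/m}$, this proves (7).

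*Small scales, $s\le1$.* Let $a$ be the left endpoint of $\mathcal I$. Put
$$\lambda=e^{2a},\qquad K=|H^2-\lambda I|+\lambda sI,\qquad T=H^2K^{-1}.$$
The eigenvalues of $T$ are at most $C+C/(|a_l-a|+s)$. So $\|T\|\le C/s$, and Definition 3 gives $\operatorname{tr}T\le C\rho NL$. By (F1),
$$\|K^{-1/2}(\hat C-H^2)K^{-1/2}\|=\|T^{1/2}ET^{1/2}\|\le C\varepsilon_s\le\tfrac12.\tag{8}$$
Only $O(NL)$ such pairs of cells have $\Pi'\neq0$, so we may assume (8) for all of them.

A unit vector $w$ in the range of $\hat\Pi$ satisfies $\|(\hat C-\lambda I)w\|\le7\lambda s$. Using (8) and $K\succeq\lambda sI$,
$$\|K^{1/2}w\|\le\|K^{-1/2}(H^2-\lambda I)w\|+\sqrt{\lambda s}\le\tfrac12\|K^{1/2}w\|+8\sqrt{\lambda s}.$$
Thus $\|K^{1/2}\hat\Pi\|\le16\sqrt{\lambda s}$. Directly, $\|K^{1/2}\Pi'\|\le C\sqrt{\lambda s}$. Using (8) again,
$$\|\hat C\,\hat\Pi\Pi'-\hat\Pi\Pi'H^2\|=\|\hat\Pi(\hat C-H^2)\Pi'\|\le C\varepsilon_s\lambda s.$$
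The two relevant sets of eigenvalues lie in intervals at distance at least $c\lambda s$. The bound for Sylvester equations [21] divides the right side by this distance, which proves (7).

*Summing over scales.* Let $W$ retain the entries $(k,l)$ of $\hat V^\top V$ for which $\hat a_k$ and $a_l$ lie in equal or adjacent cells of scale $\eta$. Every other pair has a last scale at which its cell indices differ by at least $2$. At that scale they differ by $2$ or $3$.

For a fixed scale and a fixed signed difference, these blocks occupy disjoint rows and columns. By (7),
$$\|\hat V^\top V-W\|\le C\sum_{j\ge0}\varepsilon_{2^j\eta}\le C\varepsilon_\eta\le\varepsilon.$$

In particular $W$ is invertible, so some permutation $\pi$ has $W_{k\pi(k)}\ne0$ for all $k$. Hence $|\hat a_k-a_{\pi(k)}|<2\eta$. Matching in sorted order cannot increase the largest distance, so $|\hat a_k-a_k|<2\eta$. If $W_{kl}\ne0$, it follows that $|a_k-a_l|<4\eta$. Definition 3 then gives $|k-l|<4\rho N^{1/3}$. ∎

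### Proof of Proposition 1

The matrix $\hat G\circ\hat G^{-\top}$ is $\Gamma$ with its rows permuted, because the scalings cancel. Since $\Gamma$ is symmetric, column $i$ of this matrix is a rearrangement of row $i$ of $\Gamma$. Matching sorted rows to sorted columns therefore reveals the permutation.

After reordering, $\hat G=\operatorname{diag}(d)H^{-1}$, and $d_i/d_k=\hat G_{ik}/\hat G_{ki}$ whenever $(H^{-1})_{ik}\ne0$. Connectivity determines $d$ up to a common factor.

For the last assertion, consider two types of event: rows $i\ne j$ of $\Gamma$ agree under a given permutation, or $(H^{-1})_{ik}=0$ for given $i\ne k$. Each is defined by polynomial equations in $V$. We may take $V\in SO(N)$, which is connected, so each event is null once it fails for one $V$.

For distinct $i,j,k$, let $H$ be diagonal except on $\{i,k\}$, where it is a small rotation of a diagonal matrix with two distinct entries of $h$. Then $(H^{-1})_{ik}\neq0$, row $i$ of $\Gamma$ has two nonzero entries, and row $j$ has one. ∎

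### Proof of Theorem 3

Put $U=V_p^\top$ and $D=\lfloor N^c\rfloor$. After a known invertible linear map, the data are $u=JUX$.

For a real polynomial $g=\sum_\alpha c_\alpha z^\alpha$, let $g_k$ be its part of degree $k$. Define
$$\|g\|_*^2=\sum_\alpha\alpha!\,c_\alpha^2=\mathbb E|g(\zeta)|^2,$$
where $\zeta$ is standard complex Gaussian. This norm is orthogonally invariant. For homogeneous $g,g'$ of degrees $j,k$, it satisfies $\|gg'\|_*^2\le\binom{j+k}j\|g\|_*^2\|g'\|_*^2$, because symmetrizing a tensor does not increase its norm. All power series below are formal.

**Step 1: reduction to a power series.** Fix $U$, and define
$$M_\psi(z)=\mathbb E[\psi\,e^{\langle z,u\rangle}],\qquad F=M_\psi/M_1,\qquad g(z)=\mathbb Ef(u+z).$$
Then $g=M_1(\partial)f$ and $F_0=0$. Therefore
$$\mathbb E[\psi f]=(M_\psi(\partial)f)(0)=(F(\partial)g)(0)=\sum_{k=1}^D\langle F_k,g_k\rangle_*.\tag{9}$$
We claim that
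$$\sum_{k\ge0}(2D)^{-2k}\|g_k\|_*^2\le\mathbb Ef^2.\tag{10}$$

By Jensen's inequality over $J$ and orthogonal invariance, it suffices to treat $u=X$. Then (10) says that the map $f\mapsto\big((2D)^{-|\alpha|}\mathbb E\partial^\alpha f/\sqrt{\alpha!}\big)_\alpha$ is a contraction. This map is a tensor power, so it suffices to treat one variable.

For univariate $f$ of degree at most $D$, put $\phi(t)=f(t/\sqrt\theta)-\mathbb Ef$. Let $\|\cdot\|_\gamma$ be the Gaussian $L^2$ norm, so that $\operatorname{Var}f\ge\theta\|\phi\|_\gamma^2$. The Hermite expansion gives
$$\|\phi^{(k)}\|_\gamma^2\le D^k\|\phi\|_\gamma^2,\qquad\phi^{(k)}(0)^2\le(D+1)\|\phi^{(k)}\|_\gamma^2.$$
Hence $(\mathbb Ef^{(k)})^2\le(D+1)(\theta D)^k\|\phi\|_\gamma^2$. The terms $k\ge1$ of (10) sum to at most
$$(D+1)(e^{\theta/(4D)}-1)\|\phi\|_\gamma^2\le\theta\|\phi\|_\gamma^2\le\operatorname{Var}f.$$
The term $k=0$ is $(\mathbb Ef)^2$, which proves (10).

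**Step 2: removing the part that carries no information.** Let $\kappa_r$ be the cumulants of an entry of $X$. They vanish for odd $r$ and satisfy $|\kappa_r|\le C^rr!$. Define
$$\pi_r(w)=\sum_i(U^\top w)_i^r,\qquad\mathcal H(z)=\sum_{p=1}^P\ \sum_{r=4,6,\dots}\frac{\kappa_r}{r!}\,\pi_r(z_p).$$
Then $M_\psi(z)=e^{\langle z,z\rangle/2}\,\mathbb E_J[\psi e^{\mathcal H(Jz)}]$. So $F=\Delta^\psi/\Delta^1$, where
$$\Delta^\psi(z)=\frac{\mathbb E_J[\psi\,e^{\mathcal H(Jz)}]}{\mathbb E_U\,e^{\mathcal H(z)}}.$$
The denominator is unchanged when $z$ is replaced by $Jz$. We will prove that, for every $\psi$ with $\mathbb E\psi^2=1$ (including $\psi=1$),
$$\mathbb E_U\|\Delta_k^\psi\|_*^2\le(Ck)^{Ck}N^{-\delta k/6},\qquad1\le k\le D.\tag{11}$$

Assume (11), and put $\omega=N^{-\delta/24}$. For small $c$, Markov's inequality gives $\|\Delta_k^\psi\|_*,\|\Delta_k^1\|_*\le\omega^k$ for all $1\le k\le D$, with probability at least $1-N^{-c}$.

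Since $\Delta_0^\psi=0$ and $\Delta_0^1=1$, the polynomial $F_k$ is a sum of at most $2^k$ products, each of norm at most $\sqrt{k!}\,\omega^k$. By (9) and (10),
$$\frac{\mathbb E[\psi f]^2}{\mathbb Ef^2}\le\sum_{k\ge1}(4D^{3/2}\omega)^{2k}\le N^{-2c}.$$
It remains to prove (11).

**Step 3: cumulants under Haar measure.** Consider $v\ge2$ vertices, where vertex $j$ has an even number $r_j\ge4$ of legs, and let $2\ell=\sum_jr_j$. A pairing $\sigma$ of the legs defines a multigraph with $\ell$ edges. By orthogonal invariance, the joint cumulant over $U$ has the form
$$\operatorname{cum}\big(\pi_{r_1}(w_1),\dots,\pi_{r_v}(w_v)\big)=\sum_\sigma c(\sigma)\prod_{\{j,j'\}\in\sigma}\langle w_j,w_{j'}\rangle.\tag{12}$$
To read off $c(\sigma)$, give its edges the distinct labels $1,\dots,\ell$. Then $c(\sigma)$ is the joint cumulant of the variables $\xi_j=\sum_i\prod_kU_{ki}$, where $k$ runs over the labels of the legs of $j$.

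Call $\sigma$ *degenerate* if it is disconnected or has a loop at a vertex with four legs.

**Lemma 4.** *For $N\ge4\ell^2$, we have $|c(\sigma)|\le(C\ell)^{C\ell}N^{\chi-\ell}$, where $\chi=0$ for degenerate $\sigma$ and $\chi=1$ otherwise.*

*Proof.* We first find the order in $N$ for fixed $\sigma$, following the classical argument for functions of sample means [22].

The first $\ell$ rows of $U$ are distributed as $(GG^\top)^{-1/2}G$, with $G$ an $\ell\times N$ standard Gaussian matrix. Thus $\xi_j=N^{1-r_j/2}\mu_j$, where $\mu_j$ is a fixed function of the empirical moments of the columns of $G$. This function is smooth near their expectations, and $|\mu_j|\le N^{r_j/2}$. We may therefore replace each $\mu_j$ by its Taylor polynomial of degree $2v$ in the centered moments. The joint cumulant of the $\mu_j$ changes by $O(N^{-v})$.

Choose one monomial for each vertex. By [23], their joint cumulant is a sum of products of block cumulants, over the partitions of their factors into blocks that connect all $v$ vertices. A block of $t$ sample means contributes $O(N^{1-t})$.

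Form the bipartite graph on vertices and blocks, with one edge for each factor. It is connected, so the term is $O(N^{1-v})$. The term is $O(N^{-v})$ unless this graph is a tree. Multiplying by $\prod_jN^{1-r_j/2}=N^{v-\ell}$ gives $c(\sigma)=O(N^{1-\ell})$.

*Disconnected pairings.* Split the labels into two nonempty classes so that each vertex uses only one class. Negating the rows of $G$ in one class preserves the law of $G$ and every $\mu_j$. Call a moment *odd* if this negation changes its sign. Every Taylor monomial, and every block with nonzero cumulant, has an even number of odd factors.

A tree has no nonempty edge set with all degrees even, so a tree term has no odd factors. When the odd moments are set to zero, $GG^\top$ is block diagonal, and $\mu_j$ depends only on the rows of its own class. Some block of the tree then joins two independent families, and its cumulant vanishes. Hence $c(\sigma)=O(N^{-\ell})$.

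*Loops.* If a vertex with four legs has a loop, sum the label of that loop over $1,\dots,N$. By orthogonality the corresponding $\xi_j$ sums to a constant, so the cumulants sum to zero. Of these, $N-\ell+1$ equal $c(\sigma)$, and the other $\ell-1$ are $O(N^{1-\ell})$. Again $c(\sigma)=O(N^{-\ell})$.

*Uniformity in $\ell$.* A joint moment of $v'$ of the $\xi_j$ vanishes unless their legs are paired among themselves, say by $\sigma'$ with $\ell'$ edges. In that case the Weingarten formula [24] gives the value
$$\sum_\tau(\mathsf G^{-1})_{\sigma'\tau}N^{\operatorname{comp}(\tau)},\qquad\mathsf G_{\sigma'\tau}=N^{\operatorname{cycles}(\sigma'\cup\tau)}.$$
Here $\tau$ runs over pairings, and $\operatorname{comp}(\tau)\le v'$ counts the components of its multigraph.

Now let $N$ be complex with $|N|\ge4\ell^2$. The absolute row sums of $N^{-\ell'}\mathsf G$ equal $\prod_{i<\ell'}(1+2i/|N|)<3/2$, and its diagonal entries are $1$. The moment is therefore at most $2|N|^{v'-\ell'}$ in modulus.

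It follows that $N^{\ell-\chi}c(\sigma)$ is a rational function of $N$ with no poles in this region. It is at most $(C\ell)^{C\ell}$ on the boundary circle, and we have shown that it is bounded at infinity. The maximum principle completes the proof. ∎

**Step 4: traces.** Let $J'$ be an independent copy of $J$, and put $O=JJ'$. For $q\ge2$ and $t\ge1$, we claim that
$$\|\operatorname{tr}O^t\|_{L^q}\le C\sqrt q\,B^{t/2}.\tag{13}$$
For $t\ge3$ this follows from $|\operatorname{tr}O^t|\le N\le B^{3/2}$.

For $t=1,2$, condition on $J'$. The function $\operatorname{tr}(J_\alpha J'_\alpha)^t$ of $Q_\alpha$ is $C\sqrt b$-Lipschitz in Frobenius norm. We may take $Q_\alpha\in SO(b)$, so concentration on that group [25, Ch. 5] makes it subgaussian with constant parameter. Its mean is zero for $t=1$. For $t=2$, invariance gives
$$\mathbb E(J_\alpha)_{ij}(J_\alpha)_{kl}=\frac b{b^2+b-2}\Big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\frac2b\delta_{ij}\delta_{kl}\Big),$$
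so its mean is $b(b-2)/(b^2+b-2)\le1$. Summing over the independent blocks proves (13).

**Step 5: proof of (11).** The normalization in Step 2 gives
$$\mathbb E_U\,\Delta^\psi(z)\Delta^\psi(z')=\mathbb E_{J,J'}\,\psi(J)\psi(J')\,e^{\Xi}.$$
Here $\Xi$ consists of those terms in the cumulant expansion of $\log\mathbb E_Ue^{\mathcal H(Jz)+\mathcal H(J'z')}$ that involve both $z$ and $z'$.

Take the part of degree $k$ in each variable, put $(z,z')=(\zeta,\bar\zeta)$, and average over $\zeta$. The left side becomes $\mathbb E_U\|\Delta_k^\psi\|_*^2$. By Cauchy–Schwarz, it suffices to bound the $L^2(J,J')$ norm of the corresponding average of $e^\Xi$.

Expand this average using (12) and Wick's formula. There are at most $(Ck)^{Ck}$ terms, with coefficients at most $C^k$. A term consists of:

- unprimed and primed vertices, with $k$ legs of each type;
- a partition of the vertices into clusters, each containing both types;
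- a pairing $\sigma$ of the legs within each cluster;
- a Wick matching of the unprimed legs to the primed legs.

Vertices joined by the Wick matching share a sample index. The sum over sample indices thus costs at most $P^{1/2}$ per vertex.

The sum over coordinates gives one trace for each cycle that alternates between $\sigma$-edges and Wick edges. A $\sigma$-edge within one type contributes the identity, since $J^2=J'^2=I$. A *cross edge*, between the two types, contributes $O$ or $O^\top$. A cycle whose $\sigma$-edges are $t$ cross edges gives $\operatorname{tr}O^t$. Any other cycle has at least two edges within a type, and its trace is at most $N$ in modulus.

There are at most $k$ cycles. By (13) and Hölder's inequality, up to a factor $(Ck)^k$, we may charge $\sqrt B$ to each cross edge and $\sqrt N$ to each other $\sigma$-edge. By Lemma 4, a cluster with $\ell_\times$ cross edges then has weight at most $(C\ell)^{C\ell}$ times
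$$N^\chi\,b^{-\ell_\times/2}\prod_jP^{1/2}N^{-r_j/4}.$$

Put $\beta=b/\sqrt N$. Since $P\le N^{1-\delta}b^2$, the factor of a vertex with $r$ legs is at most $\beta N^{-\delta r/12}$ if $r=4$, and at most $(b/N)N^{-\delta r/12}$ if $r\ge6$. Set aside the factors $N^{-\delta r/12}$. We claim that the remaining weight is at most one.

This is clear when $\chi=0$. Otherwise $\sigma$ is connected, so $\ell_\times$ is positive, and it is even because all degrees are even. There are three cases.

- If the cluster has at least four vertices, the weight is at most $N\beta^4/b=b^3/N\le1$.
- If one type has a single vertex, with four legs, that vertex has no loop and $\ell_\times=4$. The weight is at most $N\beta^2/b^2=1$.
- If one type has a single vertex, with at least six legs, the weight is at most $N(b/N)\beta/b\le1$.

The last two cases cover all clusters with at most three vertices. The factors set aside multiply to $N^{-\delta k/6}$, since there are $2k$ legs in all. This proves (11) and the theorem. ∎
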